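# A Phase Transition in the Minimax Risk of Estimating Ground Truth from Crowdsourced Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-coin Dawid–Skene model, $n$ workers of unknown abilities label $m$ items. We determine how many items are needed for the minimax risk to be within a constant factor of its value for known abilities. The answer depends discontinuously on the collective wisdom $\nu=n^{-1}\sum_i(2p_i-1)^2$. It is of order $n$ for $\nu<1/2$, of order $\sqrt n$ for $\nu=1/2$, and of order $\log n$ for $\nu>1/2$. In each regime we prove a lower bound on the price of unknown abilities, with a sharp leading constant, and match it by a polynomial-time estimator. In contrast, the projected Dawid–Skene estimator needs at least order $n$ items for every $\nu$.

## 1 Introduction

Labels collected from a crowd are usually aggregated by a weighted vote. The best weights depend on the workers' abilities, which must be learned from the same unlabeled items. Since every answer is paid for, it matters how many items this learning takes.

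Gao and Zhou [8] studied the estimator of Dawid and Skene [4] when the $i$-th of $n$ workers answers correctly with probability $p_i$. They summarize the crowd by $\nu=n^{-1}\sum_i(2p_i-1)^2$. Under conditions that include $m\ge n^2\log m$, they bound the error of a projected EM algorithm by $e^{-n\nu/2}$ with high probability. For $\nu<1/2$ they give a minimax lower bound of order $e^{-6n\nu}$, based on a heterogeneous crowd. For stronger crowds they use identical workers. The value $1/2$ serves there only to make the two arguments cover all cases.

Later work found the exact first-order exponent [6, 11]. The worst-case error is $(1-\nu)^{n/2}e^{o(n)}$ when abilities are known, and this is attainable without knowing them under suitable conditions. These results leave the cost of learning the abilities inside the factor $e^{o(n)}$.

We determine that cost, and find that $\nu=1/2$ is a true critical point. With known abilities the worst-case risk is of order $r_n=n^{-1/2}(1-\nu)^{n/2}$. With unknown abilities, as $n,m\to\infty$ at arbitrary relative speeds, the minimax risk satisfies

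$$
\log\frac{R_{n,m}(\nu)}{r_n}=O(1)+
\begin{cases}
(1+o(1))\,\dfrac{(1-\sqrt{2\nu})^2}{2(1-\nu)}\cdot\dfrac nm, & \nu<1/2,\\[2ex]
(1+o(1))\,\dfrac{M}{36}\cdot\dfrac n{m^2}, & \nu=1/2,\\[2ex]
n\,e^{-(\kappa(\nu)+o(1))m}, & \nu>1/2.
\end{cases}
$$

Here $M=\max_{t>0}t^2/(e^t-1)\approx0.648$, and $\kappa(\nu)>0$ is explicit. Thus the requirement $m\ge n^2\log m$ can be lowered to order $n$, $\sqrt n$ or $\log n$, and no further without losing an unbounded factor in the risk. The last two improvements require a different estimator from that of Dawid and Skene.

Section 2 sets up the problem and Section 3 states the main results. Section 4 treats the Dawid–Skene estimator, and Section 5 discusses earlier work. The proofs are in the appendix.

## 2 Background and Problem Setup

### 2.1 Probabilistic Model

We code labels by $\pm1$ and call $\theta_i=2p_i-1$ the ability of worker $i$. The ground truth is $y\in\{\pm1\}^m$. We observe
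$$X_{ij}=y_jT_{ij},\qquad i\in[n],\ j\in[m],$$
where the $T_{ij}\in\{\pm1\}$ are independent and $\mathbb ET_{ij}=\theta_i$. Fix $\nu\in(0,1)$ and write
$$a=\sqrt\nu,\qquad s=\sqrt{1-\nu},\qquad \omega_a=\operatorname{artanh}a,\qquad r_n=s^n/\sqrt n .$$

The parameter space is that of [8],
$$\mathcal P_\nu=\Big\{\theta\in[-1,1]^n:\ \frac1n\sum_i\theta_i^2=\nu\Big\}.$$
Since $(\theta,y)$ and $(-\theta,-y)$ give the same law, we use the clustering loss and its minimax risk,
$$L(\hat y,y)=\min_{\xi=\pm1}\frac1m\#\{j:\hat y_j\ne\xi y_j\},\qquad R_{n,m}(\nu)=\inf_{\hat y}\sup_{\theta\in\mathcal P_\nu,\ y}\mathbb E\,L(\hat y,y).$$
Allowing soft labels changes this risk by at most a factor of two.

### 2.2 The Oracle Risk

An oracle that knows $\theta$ labels each item by the likelihood ratio test, which is the vote with weights $\operatorname{artanh}\theta_i$.

**Proposition 2.1.** *For large $n$, the supremum over $\mathcal P_\nu$ of the oracle's error probability lies between $cr_n$ and $Cr_n$, where $c,C>0$ depend only on $\nu$.*

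## 3 Main Results

### 3.1 Critical Quantities

Suppose that every worker receives the weight $\omega_a$, which is optimal for the homogeneous crowd $\theta_i\equiv a$. For $\theta\in\mathcal P_\nu$, the Chernoff bound for this vote is $s^n\exp\sum_i\psi(\theta_i)$, where
$$\psi(t)=\log\frac{1-at}{1-\nu}+\frac{t^2-\nu}{2(1-\nu)},\qquad \psi'(t)=-\frac{a(t-a)(t-s^2/a)}{s^2(1-at)}.$$
We have $\psi(a)=\psi'(a)=0$ and $\psi''(a)=(1-2\nu)/s^4$. Small differences between workers therefore hurt an equal-weight vote when $\nu<1/2$, and help it when $\nu>1/2$.

Let $\nu>1/2$. Then $\psi$ decreases on $[0,s^2/a]$, increases on $[s^2/a,a]$ and decreases on $[a,1]$. If $\psi(0)>0$, which means $\nu<0.715\ldots$, let $t_\nu$ be the unique zero of $\psi$ in $(0,a)$. Otherwise let $t_\nu=0$. In both cases
$$\psi>0\ \text{ on }[0,t_\nu),\qquad \psi<0\ \text{ on }(t_\nu,1]\setminus\{a\}.\tag{1}$$
Define
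$$\kappa(\nu)=\mathrm{KL}(t_\nu\|a),\qquad \mathrm{KL}(t\|a)=\frac{1+t}2\log\frac{1+t}{1+a}+\frac{1-t}2\log\frac{1-t}{1-a}.$$

Finally, for $|\epsilon|<1$, put
$$\Delta_m(\epsilon)=\begin{cases}(1+\epsilon)\dfrac{(1-\sqrt{2\nu})^2}{2(1-\nu)m},&\nu<1/2,\\[2ex] (1+\epsilon)\dfrac M{36m^2},&\nu=1/2,\\[2ex] e^{-(1-\epsilon)\kappa(\nu)m},&\nu>1/2.\end{cases}$$

### 3.2 Error Bounds for a Shrunken Vote

Let $k=\min(m-1,n)$, and let $I_j\subset[k+1]$ consist of the first $k$ elements of $[m]\setminus\{j\}$. We set $\operatorname{sign}0=1$.

**Initializer.** Let $y^{(0)}$ be the sign pattern of a leading right singular vector of the first $k+1$ columns of $X$. For each item $j$, put $j'=\min I_j$ and
$$y^{(j)}_l=\operatorname{sign}\sum_iX_{il}X_{ij'},\qquad l\in I_j.$$
If one of $\pm y^{(j)}$ differs from $y^{(0)}$ in at most $d$ places of $I_j$, call it $\tilde y^{(j)}$. Otherwise set $\tilde y^{(j)}=y^{(0)}$. The constant $d=d(\nu)$ is specified in the proof.

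**Vote.** For an odd weight function $w_k$, set
$$\hat\theta^{(j)}_i=\frac1k\sum_{l\in I_j}X_{il}\tilde y^{(j)}_l,\qquad \hat y_j=\operatorname{sign}\sum_iX_{ij}\,w_k\big(\hat\theta^{(j)}_i\big).\tag{2}$$

**Theorem 3.1 (Upper Bound).** *For every $\nu,\epsilon\in(0,1)$ there are weight functions $w_k$ and a constant $C$ such that, for all $n,m\ge C$, the estimator (2) satisfies*
$$\mathbb E\,L(\hat y,y)\le C\,r_n\exp\big(n\Delta_m(\epsilon)\big)$$
*for every $y$ and every $\theta$ with $n^{-1}\sum_i\theta_i^2\ge\nu$.*

1. *Remark on the assumptions.* There is no relation between $n$ and $m$, and no condition on the class proportions. Perfect and adversarial workers are allowed.

2. *Remark on the weights.* The EM algorithm uses a truncation of $\operatorname{artanh}$. Our weights are flatter near $a$. For $\nu<1/2$ the slope is multiplied by a factor just above $1-\sqrt{2\nu}$. For $\nu>1/2$, all workers whose score exceeds a cutoff just above $t_\nu$ receive the same weight.

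The weights depend on $\nu$, but the logarithmic regime does not rely on knowing it.

**Theorem 3.2 (Adaptation).** *Let $\mathcal K\subset(1/2,1)$ be a compact interval and let $\epsilon\in(0,1)$. There are a polynomial-time estimator and a constant $C$, depending only on $\mathcal K$ and $\epsilon$, for which the bound of Theorem 3.1 holds for all $\nu\in\mathcal K$, $\theta\in\mathcal P_\nu$, $y$, and $n,m\ge C$.*

### 3.3 Lower Bounds

**Theorem 3.3 (Lower Bound).** *For every $\nu,\epsilon\in(0,1)$ there is an integer $C$ such that, for all $n\ge C$ and $m\ge2$,*
$$R_{n,m}(\nu)\ge C^{-1}r_n\exp\big(n\Delta_{\max(m,C)}(-\epsilon)\big).$$

Theorems 3.1 and 3.3 give the expansion in the introduction and the following consequence.

**Corollary 3.1.** *Let $n\to\infty$ and $m=m_n\ge2$.*

- *If $\nu<1/2$, then $R_{n,m}(\nu)=O(r_n)$ if and only if $m=\Omega(n)$.*
- *If $\nu=1/2$, then $R_{n,m}(\nu)=O(r_n)$ if and only if $m=\Omega(\sqrt n)$.*
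- *If $\nu>1/2$, then $R_{n,m}(\nu)/r_n$ is bounded when $\liminf m/\log n>1/\kappa(\nu)$, and tends to infinity when $\limsup m/\log n<1/\kappa(\nu)$.*

Each regime has its own least favorable crowd.

- Below $1/2$, all abilities fluctuate around $a$ on the scale $m^{-1/2}$, with a nearly Gaussian law.
- At $1/2$, a fraction of order $m^{-1/2}$ of the workers is worse than the rest by an amount of order $m^{-1/2}$.
- Above $1/2$, an exponentially small fraction has ability just below $t_\nu$. When $t_\nu=0$, the hardest task is instead to tell ability $a$ from ability $-a$.

Gao and Zhou consider a second class, which fixes the average effective ability $\bar\mu=(1+a)/2$. In our notation it is $\mathcal M_a=\{\theta:n^{-1}\sum_i|\theta_i|=a\}$. This class has no phase transition.

**Theorem 3.4.** *For every $a\in(0,1)$, the bounds of Theorems 3.1 and 3.3 hold for the minimax risk over $\mathcal M_a$, with $\Delta_m(\epsilon)$ replaced by $s^{(1-\epsilon)m}$. The threshold is thus $m\sim\log n/\log(1/s)$.*

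For $\nu<1/2$, the classes $\mathcal P_\nu$ and $\mathcal M_a$ thus have risks of the same order $r_n$ when items are plentiful. The first needs exponentially more items to reach that order.

## 4 Comparison with the Dawid–Skene Estimator

Fix a projection level $0<\lambda<(1-a)/2$. The projected Dawid–Skene estimator maximizes the marginal likelihood, under uniform labels, over $p\in[\lambda,1-\lambda]^n$, and then applies Bayes' rule. Equivalently [8, Section 2.2], its soft labels $\hat z$ maximize
$$F(z)=m\sum_iJ\Big(\frac1m\sum_jX_{ij}z_j\Big)+\sum_j\mathrm{Ent}(z_j),\qquad z\in[-1,1]^m.$$
Here $\mathrm{Ent}(t)$ is the entropy of a random sign with mean $t$, and
$$J(t)=\max\{\omega t-\log\cosh\omega:\ |\omega|\le\operatorname{artanh}(1-2\lambda)\}.$$
Let $\hat y^{\rm DS}=\operatorname{sign}\hat z$, for any choice of global maximizer $\hat z$.

**Theorem 4.1.** *Let $\theta_i\equiv a$ and $y_j\equiv1$. For every $\epsilon\in(0,1)$ there is $C=C(\nu,\lambda,\epsilon)$ such that, for $C\le m\le n$,*
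$$\mathbb E\,L(\hat y^{\rm DS},y)\ge C^{-1}r_n\exp\Big(\frac{(1-\epsilon)n}{2(1-\nu)m}\Big).$$

For every $\nu$, the ratio of this risk to the minimax risk therefore diverges whenever $m\to\infty$ and $m=o(n)$. For $\nu>1/2$ and $m=\lceil2\log n/\kappa(\nu)\rceil$, the shrunken vote has the oracle order of risk. The Dawid–Skene estimator is then worse by a factor of at least $\exp(cn/\log n)$.

## 5 Discussion

### 5.1 Related Work

The role of $\nu$ in the exponent was identified by Karger, Oh and Shah [10]. Zhang et al. [15] analyzed spectrally initialized EM, and Bonald and Combes [3] studied minimax estimation of the abilities.

The closest results on labels are those of Gao, Lu and Zhou [6] and Lyu and Gu [11]. The former determine the oracle exponent and attain it in probability by plug-in rules. The latter attain the first-order exponent in expectation in binary latent class models. Both leave a factor $1+o(1)$ in the exponent, which covers all three regimes above. Berend and Kontorovich [2] study votes whose weights are learned from labeled questions. They ask whether better weights can improve the dependence of their bound on the number of questions.

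Ndaoud [12] determined the price of unknown centers in the two-component Gaussian mixture. In our notation his exponent is $n\nu^2/(2\nu+2/m)$. Its correction term is $n/(2m)$ at every fixed signal strength, which agrees with our formula as $\nu\to0$ and shows no transition in $\nu$.

Several of our tools are borrowed. Revealing the other labels and placing a Gaussian prior on the nuisance parameter follow [12]. Posterior-mean weights appear in [2]. Reducing a moment constraint to a scalar Bayes problem, and using sparse two-point priors, are standard in sequence models [5]. The factor $n^{-1/2}$ comes from tilting as in [1], and the leave-one-out refinement of a spectral estimate is in the spirit of [7]. Flattening the weights near one value resembles Hodges' estimator.

### 5.2 Future Directions

Our constants depend on $\nu$, so we do not describe the window in which $\nu\to1/2$ with $m$. Adaptation is proved only above $1/2$. Theorem 4.1 concerns the global maximizer with a fixed projection level, and does not cover early-stopped EM. It would also be of interest to locate the critical point for more than two classes.

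## A Proofs of Theorem 3.1 and Theorem 3.2

Constants $c,C>0$ may depend on $\nu,\epsilon$ and on auxiliary parameters already fixed. They never depend on $n,m,k,\theta,y$. Throughout, $n$ and $k$ are sufficiently large. We use two known results.

**Lemma A.1** ([14, Theorem 4.4.5]). *If an $n\times k$ matrix $W$ has independent centered entries bounded by $2$, then $\mathbb P\big(\|W\|>C(\sqrt n+\sqrt k+t)\big)\le2e^{-t^2}$ for $t>0$, with $C$ absolute.*

**Lemma A.2** (Kolmogorov–Rogozin [13]). *Fix $b>0$ and let $\mathcal Q(U)=\sup_t\mathbb P(t\le U\le t+b)$. For independent $U_i$, we have $\mathcal Q(\sum_iU_i)\le C\big(\sum_i(1-\mathcal Q(U_i))\big)^{-1/2}$, with $C$ absolute.*

Define
$$\ell(t)=\frac{t^2-\nu}{2s^2},\qquad Z(t,\omega)=\cosh\omega-t\sinh\omega,\qquad \Phi(t,\omega)=s^{-1}e^{\ell(t)}Z(t,\omega).$$
Thus $Z(t,\omega)=\mathbb Ee^{-\omega T}$ for a sign $T$ with mean $t$, and $\Phi$ is convex in $\omega$. We also use
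$$x=\frac{t-a}{s^2},\qquad \sigma=\frac1{s\sqrt k},\qquad q=\frac{a^3}3.$$
Since $1-at=s^2(1-ax)$, the addition formulas for $\cosh$ and $\sinh$ give
$$\Phi(t,\omega_a+v)=e^{\psi(t)}\Big(\cosh v-\frac{x\sinh v}{1-ax}\Big),\qquad \psi(t)=\frac{1-2\nu}2x^2-qx^3+O(x^4).\tag{3}$$

Under $\mathbb E_t$, let $\bar T$ be the average of $k$ independent signs with mean $t$. Then $\hat x=(\bar T-a)/s^2$ has mean $x$, variance $\sigma^2(1-t^2)/s^2$, and $p$-th absolute central moment $O(\sigma^p)$.

### A.1 Result for General Weights

Call a sequence of odd, uniformly Lipschitz functions $w_k$ on $[-1,1]$ *admissible* if it converges uniformly to a function $w_\infty$ with $\Phi(t,w_\infty(t))<1$ for $|t|\ne a$. Put
$$\Phi_k(t)=\mathbb E_t\Phi(t,w_k(\bar T)),\qquad \delta_k=\max_t\log\Phi_k(t).$$
The function $\Phi_k$ is even and converges uniformly to $\Phi(t,w_\infty(t))$. Hence
$$\Phi_k\le e^{-c}\quad\text{outside any fixed neighborhood of }\{\pm a\}.\tag{4}$$
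Since $\Phi(a,\omega)=\cosh(\omega-\omega_a)$, we have $\delta_k\ge0$ and, by continuity, $w_\infty(a)=\omega_a$.

**Lemma A.3.** *For admissible weights, the estimator (2) has risk at most $Cr_ne^{n\delta_k}$ whenever $\sum_i\theta_i^2\ge n\nu$.*

*Proof.* **The initializer.** Write the first $k+1$ columns of $X$ as $\theta y^\top+W$, with $y$ restricted to $[k+1]$. By Lemma A.1 there is $K=K(\nu)$ such that $\mathcal E=\{\|W\|\le K\sqrt n\}$ fails with probability at most $2s^{2n}$.

The best rank-one approximation of these columns is within $2\|W\|$ of $\theta y^\top$. It vanishes on the orthogonal complement of the unit singular vector $\hat v$. Therefore
$$\|\theta\|\,\|y-\langle y,\hat v\rangle\hat v\|\le2\|W\|.$$
Let $\xi=\operatorname{sign}\langle y,\hat v\rangle$. Each coordinate with $y^{(0)}_l\ne\xi y_l$ contributes at least $1$ to $\|y-\langle y,\hat v\rangle\hat v\|^2$. On $\mathcal E$ there are thus at most $d:=4K^2/\nu$ such coordinates.

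Fix $j$, and let $\mathcal F$ be the event that $y^{(j)}_l\ne y_ly_{j'}$ for some $l\in I_j$. It depends only on the columns in $I_j$. Hoeffding's inequality gives $\mathbb P(\mathcal F)\le ne^{-n\nu^2/2}$. On $\mathcal E$, the vector $\tilde y^{(j)}$ differs from $\xi y$ in at most $2d$ places of $I_j$. On $\mathcal E\setminus\mathcal F$ it differs in none.

Let $\bar T_i=k^{-1}\sum_{l\in I_j}T_{il}$ and $S=\sum_iT_{ij}w_k(\bar T_i)$. Since $w_k$ is odd and Lipschitz,
$$\mathcal E\cap\{\hat y_j\ne\xi y_j\}\subset\{S\le0\}\cup\big(\mathcal F\cap\{S\le Cn/k\}\big).\tag{5}$$
Put $Z_i=Z(\theta_i,w_k(\bar T_i))$. As $\sum_i\ell(\theta_i)\ge0$,
$$\mathbb Ee^{-S}=\prod_i\mathbb EZ_i\le s^n\prod_i\Phi_k(\theta_i)\le s^ne^{n\delta_k}.\tag{6}$$

**The first event in (5).** Choose a closed neighborhood $\mathcal N\subset(-1,1)$ of $\{\pm a\}$ on which $|w_\infty|\ge\omega_a/2$. If at least half of the $\theta_i$ lie outside $\mathcal N$, then (4) and (6) give $\mathbb P(S\le0)\le s^ne^{n\delta_k-cn}$.

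Otherwise, let $d\tilde{\mathbb P}\propto e^{-S}d\mathbb P$. The rows remain independent, and each has density bounded below with respect to its original law. For $\theta_i\in\mathcal N$, the $i$-th summand of $S$ exceeds $\omega_a/4$ with $\tilde{\mathbb P}$-probability at least $c$. It is below $-\omega_a/4$ with $\tilde{\mathbb P}$-probability at least $c$ as well. By Lemma A.2, $S$ falls in any given interval of length $\omega_a/4$ with $\tilde{\mathbb P}$-probability at most $C/\sqrt n$. Summing a geometric series gives
$$\mathbb P(S\le0)=\mathbb Ee^{-S}\cdot\tilde{\mathbb E}\big[e^S\,\mathbb I\{S\le0\}\big]\le Cr_ne^{n\delta_k}.$$

**The second event in (5).** The $Z_i$ are bounded below and have variance $O(1/k)$, so $\mathbb EZ_i^2\le e^{C/k}(\mathbb EZ_i)^2$. Apply Markov's inequality conditionally on the columns in $I_j$, and then the Cauchy–Schwarz inequality:
$$\mathbb P(\mathcal F,\ S\le Cn/k)\le e^{Cn/k}\,\mathbb E\Big[\mathbb I_{\mathcal F}\prod_iZ_i\Big]\le e^{C'n/k}\,\mathbb P(\mathcal F)^{1/2}s^ne^{n\delta_k}.$$
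For large $k$ and $n$ this is at most $r_ne^{n\delta_k}$. Averaging over $j$ and adding $\mathbb P(\mathcal E^c)$ proves the lemma. ∎

### A.2 Proof of Theorem 3.1

Choose $a'\in(a,1)$ with $1-a'^2<s^2/e$, and put $w^\circ(t)=\operatorname{artanh}\min(t,a')$ on $[0,1]$. Then $\Phi(t,w^\circ(t))<1$ for $t\ne a$. Indeed, it equals $e^{\ell(t)}\sqrt{1-2\ell(t)}$ for $t\le a'$, and it is at most $s^{-1}\sqrt{e(1-a'^2)}$ for $t>a'$.

Our weights are the odd extensions of
$$w_k(t)=\chi(t)\big(\omega_a+v_k(x)\big)+(1-\chi(t))\,w^\circ(t),\qquad 0\le t\le1.$$
Here $\chi$ is Lipschitz with values in $[0,1]$, vanishes at $0$ and equals $1$ near $a$. The $v_k$ are uniformly Lipschitz and converge uniformly to some $v_\infty$ on the bounded range of $x$. By convexity, the weights are admissible if
$$\Phi(t,\omega_a+v_\infty(x))<1\quad\text{whenever }\chi(t)>0\text{ and }t\ne a.\tag{7}$$

By (4), to bound $\delta_k$ it suffices to consider $|x|\le\rho$, for any fixed small $\rho>0$. In this range Hoeffding's inequality gives
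$$\Phi_k(t)=\mathbb E_t\Phi(t,\omega_a+v_k(\hat x))+O(e^{-ck}).$$

**Case $\nu<1/2$.** Take $v_k(x)=\beta x$ with $1-\sqrt{2\nu}<\beta<1$, so that $c_\beta=\nu-(1-\beta)^2/2>0$. By (3),
$$\Phi(t,\omega_a+v)=1+\frac{1-2\nu}2x^2-xv+\frac{v^2}2+O(|x|^3+|v|^3).$$
At $v=\beta x$ this equals $1-c_\beta x^2+O(|x|^3)$. So (7) holds if $\chi$ has small support. At $v=\beta\hat x$, taking expectations gives
$$\Phi_k(t)\le1-c_\beta x^2+\tfrac12\beta^2\sigma^2+C(\sigma^2|x|+|x|^3+\sigma^3).$$
For small $\rho$ we obtain
$$\delta_k\le\frac{\beta^2+o(1)}{2(1-\nu)k}.\tag{8}$$

**Case $\nu>1/2$.** Take $v_k=0$ and a small $\eta>0$. Let $\chi$ be $0$ up to $t_\nu+\eta$, $1$ from $t_\nu+2\eta$ on, and linear in between. Then (1) gives (7). For $|t-a|\le\eta$,
$$\Phi_k(t)\le e^{\psi(t)}+C\,\mathbb P_t(\bar T<t_\nu+2\eta).$$
Chernoff's bound now gives
$$\delta_k\le Ce^{-k\kappa_\eta(\nu)},\qquad \kappa_\eta(\nu):=\mathrm{KL}(t_\nu+2\eta\,\|\,a-\eta).\tag{9}$$

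**Case $\nu=1/2$.** The weights must now cancel the cubic term in (3) at the least cost in variance. The following lemma is proved after the theorem.

**Lemma A.4.** *Let $N$ be standard normal and $\eta>0$. There is $g\in C^2(\mathbb R)$ with bounded second derivative such that, with $f(u)=\mathbb Eg(u+N)$:*

1. *$f(0)=0$ and $\mathbb Eg(N)^2\le(1+\eta)^3q^2M$;*
2. *$qu^3+uf(u)\ge c(u^2+|u|^3)$ for all $u$;*
3. *$g(u)=-B_0\min(u,0)^2+O(1+|u|)$ for some $B_0>q$.*

Put $u=x/\sigma$, $\zeta=\hat x/\sigma$ and $f_k(u)=\mathbb E_tg(\zeta)$. Take
$$v_k(x)=\sigma^2\big(g(x/\sigma)-f_k(0)\big).$$
Then $|v_k(x)|\le C(\sigma^2+x^2)$, $|v_k'(x)|\le C(\sigma+|x|)$ and $v_\infty(x)=-B_0\min(x,0)^2$. By (3),
$$\Phi(t,\omega_a+v)=1-qx^3-xv+\frac{v^2}2+O(x^4+x^2|v|+|v|^3).\tag{10}$$
As $B_0>q$, condition (7) holds if $\chi$ has small support.

Differentiating the binomial likelihood gives
$$f_k'(u)=\frac{s^2}{1-t^2}\,\mathbb E_t[(\zeta-u)g(\zeta)].\tag{11}$$
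By the central limit theorem and the moment bounds, $f_k'\to f'$ uniformly on compact sets. Also $|f_k-g|$ and $|f-g|$ are uniformly bounded, because $g''$ is bounded. Using the first fact for bounded $u$ and the second for large $u$, we get
$$\sup_{0<|u|\le\rho/\sigma}\frac{|f_k(u)-f_k(0)-f(u)|}{|u|+u^2}\to0.$$
Part 2 of Lemma A.4 therefore yields
$$qx^3+x\,\mathbb E_tv_k(\hat x)\ge c(\sigma x^2+|x|^3).$$

Next let $V_k=\operatorname{Var}_a g(\zeta)$, which tends to $\mathbb Eg(N)^2$. We have
$$\mathbb E_tv_k(\hat x)^2\le\sigma^4(V_k+C|u|+Cu^4).$$
For $|u|\le1$ this follows from (11) with $(g-f_k(0))^2$ in place of $g$. For $|u|>1$ it follows from the quadratic growth of $g$.

Substituting these bounds in (10), for small $\rho$,
$$\Phi_k(t)-1\le\tfrac12V_k\sigma^4-c(\sigma x^2+|x|^3)+C(\sigma^3|x|+\sigma^2x^2+x^4+\sigma^6)\le\tfrac12V_k\sigma^4+C\sigma^5.$$
Here $q^2=1/72$ and $\sigma^4=4/k^2$, so
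$$\delta_k\le\frac{(1+\eta)^3M+o(1)}{36k^2}.\tag{12}$$

**Conclusion.** Take $\beta$ close to $1-\sqrt{2\nu}$, or $\eta$ small. If $k=m-1$, then (8), (9) and (12) give $\delta_k\le\Delta_m(\epsilon)$. If $k=n$, they give $n\delta_k\le C$. Lemma A.3 completes the proof. ∎

*Proof of Lemma A.4.* Let $u_0>0$ satisfy $u_0^4/(e^{u_0^2}-1)=M$. Put
$$A_0=(1+\eta)qM/u_0^2,\qquad g_0(u)=A_0\big(1-e^{-u_0u-u_0^2/2}\big).$$
Then $\mathbb Eg_0(N)=0$ and $\mathbb Eg_0(N)^2=(1+\eta)^2q^2M$. For $u\ge0$, the definition of $M$ gives
$$H_0(u):=-\mathbb Eg_0(N-u)=A_0(e^{u_0u}-1)\ge(1+\eta)qu^2.$$
Hence $H_0(u)-qu^2\ge\frac\eta{1+\eta}H_0(u)\ge c_0u$ for some $c_0>0$.

On $(-\infty,-R]$, replace $g_0$ by its second-order Taylor polynomial at $-R$. Subtract a constant so that the resulting function $g$ has $\mathbb Eg(N)=0$. Then $g'>0$, and $-g''$ is positive, bounded and nonincreasing. Parts 1 and 3 hold for large $R$, with $B_0=-g_0''(-R)/2$. Part 2 holds for $u\ge0$ because $f'>0$.

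For the other half of part 2, let $H(u)=-f(-u)$. We need $H(u)-qu^2\ge c(u+u^2)$ for $u\ge0$. The function $H''$ is nondecreasing. By dominated convergence, $H\to H_0$ in $C^2$ on compact sets as $R\to\infty$.

Fix $u_1\ge1$ at which $H_0(u)-2qu^2$ and its first two derivatives are positive. For large $R$ the same holds for $H$, and so $H(u)\ge2qu^2$ on $[u_1,\infty)$. On $[0,u_1]$, the equality $H(0)=H_0(0)$ and the convergence of $H'$ give $H(u)-qu^2\ge c_0u/2$. ∎

### A.3 Proof of Theorem 3.2

For $\nu'\in\mathcal K$, use the weights that led to (9), with common $a'$, $\eta$ and $d$. We mark the quantities belonging to $\nu'$ by a subscript. The point $t_{\nu'}$ is continuous in $\nu'$. By compactness, the constants in (4), (9) and Lemma A.3 are uniform over $\mathcal K$.

Take an equally spaced grid of $\mathcal K$, containing its endpoints, with mesh between $\frac12n^{-1/2}$ and $n^{-1/2}$. For item $j$, compute
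$$\hat\nu=\frac1n\sum_i\frac{k(\hat\theta_i^{(j)})^2-1}{k-1},$$
and vote with the weights of the grid point $\nu'$ nearest to $\hat\nu$.

Let $U_i=(k\bar T_i^2-1)/(k-1)-\theta_i^2$ and $U=\sum_iU_i$. The $U_i$ are centered and bounded, with variance $O(1/k)$. Fix a grid point $\nu'$ and write $h=\nu'-\nu$. On $\mathcal E\setminus\mathcal F$, selecting $\nu'$ and making an error imply
$$S_{\nu'}\le0,\qquad hU\ge nh^2-\sqrt n|h|.\tag{13}$$
On $\mathcal E\cap\mathcal F$ they imply the same inequalities with slack $Cn/k$.

We repeat the proof of Lemma A.3 with $e^{-S_{\nu'}+K_1hU}$ in place of $e^{-S}$, for a constant $K_1$ chosen below. This replaces $Z_i$ by $Z_ie^{K_1hU_i}$, which is again bounded below with variance $O(1/k)$. Consider the quantity that replaces $\Phi_k(\theta_i)$,
$$s_{\nu'}^{-1}e^{\ell_{\nu'}(\theta_i)}\,\mathbb E\big[Z_ie^{K_1hU_i}\big].$$
If $\big||\theta_i|-\sqrt{\nu'}\big|>\eta$, it is at most $e^{-c}$ by (4). Otherwise the weight equals $\operatorname{sign}(\theta_i)\operatorname{artanh}\sqrt{\nu'}$ outside an event of probability at most $e^{-k\kappa_\eta(\nu')}$. The quantity is then at most $1+Ce^{-k\kappa_\eta(\nu')}+Ch^2/k$.

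Taylor's formula gives
$$s_{\nu'}^n\,e^{-\sum_i\ell_{\nu'}(\theta_i)}=s_{\nu'}^n\,e^{nh/(2s_{\nu'}^2)}\le s^ne^{C_0nh^2},$$
where $C_0$ depends only on $\mathcal K$. The last two steps of Lemma A.3, together with (13), now bound the probability that $\mathcal E$ holds, $\nu'$ is selected and an error is made by
$$Cr_n\exp\Big(Cne^{-k\kappa_\eta(\nu')}+(C_0+C/k-K_1)nh^2+K_1\sqrt n|h|\Big).$$

Choose $K_1=C_0+3$ and $\eta$ small. For large $k$,
$$Ce^{-k\kappa_\eta(\nu')}\le\Delta_k(\epsilon/2)+h^2.$$
For $|h|$ below a small constant, this follows from the uniform continuity of $\kappa$. For the remaining $h$, it holds because the left side tends to zero uniformly.

The bound is thus at most $Cr_n\exp\big(n\Delta_k(\epsilon/2)-nh^2+K_1\sqrt n|h|\big)$. Its sum over the grid is at most $Cr_ne^{n\Delta_k(\epsilon/2)}$. We conclude as in Theorem 3.1. ∎

## B Proofs of Theorem 3.3, Theorem 3.4 and Proposition 2.1

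### B.1 Result for General Priors

We first reduce to a single item. The number of ordered pairs $(j,l)$ with $\hat y_j\hat y_l\ne y_jy_l$ is at most $2m(m-1)L(\hat y,y)$. When $y$ is uniform, $\hat y_j\hat y_ly_l$ is a guess of $y_j$ that uses $X$ and the other labels. Hence, for every $k\ge m-1$ and every measure $\Pi$ on $\mathcal P_\nu$ of mass at most one,
$$R_{n,m}(\nu)\ge\frac12\inf_\phi\int\mathbb P_\theta\big(\phi(D,YT)\ne Y\big)\,\Pi(d\theta).\tag{14}$$
Here $Y$ is an independent uniform sign. For worker $i$, the record $D_i\in\{\pm1\}^k$ and the variable $T_i$ consist of $k+1$ independent signs with mean $\theta_i$.

Fix $a'\in(a,1)$. Let $G_k$ be laws on $[-a',a']$ such that $\mathbb E(\theta^2-\nu)^2=O(1/k)$. For a single worker with ability $\theta\sim G_k$ and record $D$, define
$$\bar\theta=\mathbb E[\theta\mid D],\qquad \omega(D)=\operatorname{artanh}\bar\theta,$$
$$A=\mathbb Ee^{-\ell(\theta)},\qquad B=\mathbb E\sqrt{1-\bar\theta^2},\qquad \Gamma_k=\log\frac B{sA}.$$

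Let $Q_1$ be the law of $(\theta,D,T)$ reweighted by $B^{-1}e^{-T\omega(D)}$. For both values of $T$ we have $(1+T\bar\theta)e^{-T\omega(D)}=\sqrt{1-\bar\theta^2}$. So $Q_1$ is a probability law, under which $T$ is uniform and independent of $D$. Put $\mu_k=\mathbb E_{Q_1}(\theta^2-\nu)$.

**Lemma B.1.** *Fix $\gamma\in(0,1/2)$. For large $n,k$ and $2\le m\le k+1$,*
$$R_{n,m}(\nu)\ge c\,r_n\exp\big((1-\gamma)n\Gamma_k-Cn\mu_k^2\big).$$

*Proof.* Independent abilities do not satisfy the constraint that defines $\mathcal P_\nu$. We reserve a small group of workers to restore it exactly. Their votes also produce the factor $n^{-1/2}$.

**The prior.** Let $n_0=\lceil\gamma n\rceil$ and $n_1=n-n_0$. Draw $\theta_1,\dots,\theta_{n_1}$ independently from $A^{-1}e^{-\ell}\,dG_k$. Give the $n_0$ reserved workers the common ability $b>0$, where
$$b^2=\nu-\frac1{n_0}\sum_{i\le n_1}(\theta_i^2-\nu).$$
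Discard the outcomes for which the right side is outside $(0,1)$. This defines $\Pi$. Let $P$ be the resulting joint measure of abilities and data.

**A reference law.** Under $Q$, the first $n_1$ triples $(\theta_i,D_i,T_i)$ are independent with law $Q_1$. Independently of them, the reserved workers have uniform $T_i$, and records drawn with the deterministic ability
$$b_0=(\nu-n_1\mu_k/n_0)^{1/2}.$$
The reweighting that defines $Q_1$ is bounded. Hence $\mu_k\to0$, $b_0\to a$, and
$$\mathbb E_Q(b^2-b_0^2)^2\le C/(nk).\tag{15}$$

Put $S_1=\sum_{i\le n_1}T_i\omega(D_i)$ and $S_0=\sum_{i>n_1}T_i$. Let $\Lambda$ be the log-likelihood ratio of ability $b$ against $b_0$ for the reserved records. Since $-\sum_{i\le n_1}\ell(\theta_i)=n_0\ell(b)$ and $1-b^2=s^2(1-2\ell(b))$,
$$\log\frac{dP}{dQ}=n\log s+n_1\Gamma_k+n_0\Big[\ell(b)+\tfrac12\log(1-2\ell(b))\Big]+S_1+S_0\operatorname{artanh}b+\Lambda.\tag{16}$$

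**A nearly tied vote.** With $\omega_0=\operatorname{artanh}b_0$, let
$$\mathcal H=\{|S_1|\le K\sqrt n,\ |S_1+\omega_0S_0|\le\omega_0\}.$$
By Chebyshev's inequality, we can fix $K$ so that $Q(|S_1|\le K\sqrt n)\ge1/2$.

Condition on everything except the reserved $T_i$, and suppose $|S_1|\le K\sqrt n$. Then $\mathcal H$ confines $S_0$ to one or two of its possible values, of size $O(\sqrt n)$. By Stirling's formula, its conditional probability lies between $c/\sqrt n$ and $C/\sqrt n$. Therefore
$$Q(\mathcal H)\ge c/\sqrt n,\qquad Q(\mathcal B\mid\mathcal H)\le CQ(\mathcal B)\tag{17}$$
for every event $\mathcal B$ that does not involve the reserved $T_i$.

Let $\mathcal G=\{nk(b^2-b_0^2)^2\le K_1,\ \Lambda\ge-K_2\}$. Given abilities that satisfy its first condition, the mean and variance of $\Lambda$ under $Q$ are $O(K_1)$. By (15), (17) and Chebyshev's inequality, we can choose $K_1$ and then $K_2$ so that $Q(\mathcal G^c\mid\mathcal H)\le1/4$.

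On $\mathcal G\cap\mathcal H$, the number $b$ is close to $a$, and
$$n_0\ell(b)^2\le C(n\mu_k^2+1),\qquad |S_0(\operatorname{artanh}b-\omega_0)|\le C.$$
The bracket in (16) is $O(\ell(b)^2)$. Thus on this event
$$\frac{dP}{dQ}\ge c\,s^n\exp(n_1\Gamma_k-Cn\mu_k^2).\tag{18}$$

Under $Q(\cdot\mid\mathcal H)$, the pairs $(D,T)$ and $(D,-T)$ have the same law. Every rule $\phi$ therefore errs with conditional probability $1/2$. So the event that $\phi$ errs and $\mathcal G\cap\mathcal H$ holds has $Q$-probability at least $Q(\mathcal H)/4$. Combining this with (14), (17) and (18) proves the lemma, since $\Gamma_k$ is bounded. ∎

### B.2 Proof of Theorem 3.3

Write $x=(\theta-a)/s^2$ and $\bar x=\mathbb E[x\mid D]$. We have
$$e^{-\ell(\theta)}=(1-ax)e^{-\psi(\theta)},\qquad \sqrt{1-\theta^2}=s\big(1-ax-\varphi(x)\big),$$
where $\varphi(x)=1-ax-\sqrt{(1-ax)^2-x^2}=x^2/2+O(|x|^3)$. As $\mathbb E\bar x=\mathbb Ex$,
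$$A(e^{\Gamma_k}-1)=\mathbb E\big[(1-ax)(1-e^{-\psi(\theta)})\big]-\mathbb E\varphi(\bar x).\tag{19}$$
The first term is the harm done to an equal-weight vote. The second is what can be recovered by learning the weights.

Moreover, $Z(\theta,\omega(D))=s+O(|x|+|\bar x|)$ and $\theta^2-\nu=2as^2x+s^4x^2$. Since $\mathbb E\bar x^2\le\mathbb Ex^2$, it follows that
$$|\mu_k|\le C\big(|\mathbb Ex|+\mathbb Ex^2\big).\tag{20}$$
Each prior below satisfies the moment condition of Section B.1 and has $A\to1$.

**Case $\nu<1/2$.** Let $x=\sigma u$, where $u$ has a smooth, symmetric, compactly supported density $\pi$. By (20), $\mu_k^2=O(k^{-2})$. By (3) and (19),
$$\Gamma_k=\frac{\sigma^2}2\Big(\mathbb E\big(u-\mathbb E[u\mid D]\big)^2-2\nu\,\mathbb Eu^2+o(1)\Big).$$

The van Trees inequality [9] bounds the mean squared error from below by $(\mathbb EI(u)+I_\pi)^{-1}$. Here $I_\pi=\int\pi'^2/\pi$, and $I(u)=s^2/(1-\theta^2)\to1$ is the Fisher information about $u$ in $D$.

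Multiply the $N(0,\tau)$ density by the square of a wide smooth cutoff, and normalize. This makes $\mathbb Eu^2$ and $I_\pi$ arbitrarily close to $\tau$ and $1/\tau$. For $\tau=(2\nu)^{-1/2}-1>0$,
$$\frac\tau{1+\tau}-2\nu\tau=(1-\sqrt{2\nu})^2.$$
Thus $\pi$ can be chosen so that $\Gamma_k\ge\Delta_k(-\epsilon/2)$ for large $k$.

**Case $\nu=1/2$.** Let $u_0$ be as in the proof of Lemma A.4, and let $\alpha=\beta\sigma$ for a constant $\beta>0$. Let $x=-\sigma u_0$ with probability $\alpha$, and $x=\sigma u_0\alpha/(1-\alpha)$ otherwise. Then $\mathbb Ex=0$ and $\mu_k^2=O(\sigma^6)$. By (3), the first term of (19) is $(q\beta u_0^3+o(1))\sigma^4$.

Let $\mathcal L$ be the likelihood ratio of the first atom against the second, and let $\hat\alpha$ be the posterior probability of the first atom. Then
$$\bar x=-\frac{\sigma u_0}{1-\alpha}(\hat\alpha-\alpha),\qquad \hat\alpha-\alpha=\frac{\alpha(1-\alpha)(\mathcal L-1)}{1-\alpha+\alpha\mathcal L}.$$
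Writing $\mathbb E_2$ for expectation under the second atom, we get
$$\mathbb E(\hat\alpha-\alpha)^2\le\alpha^2\,\mathbb E_2(\mathcal L-1)^2=\alpha^2\Big[\Big(1+\frac{u_0^2+o(1)}k\Big)^k-1\Big].$$
Hence
$$\Gamma_k\ge\sigma^4\Big(q\beta u_0^3-\tfrac12\beta^2u_0^2(e^{u_0^2}-1)+o(1)\Big).$$
The choice $\beta=qu_0/(e^{u_0^2}-1)$ gives
$$\Gamma_k\ge\big(\tfrac12q^2M+o(1)\big)\sigma^4=\frac{M+o(1)}{36k^2}.$$

**Case $\nu>1/2$, $t_\nu>0$.** Fix $t\in(0,t_\nu)$ and $\eta>0$. Let $\theta=t$ with probability $\alpha=e^{-k(\mathrm{KL}(t\|a)+\eta)}$, and $\theta=a$ otherwise. Then $\mu_k^2=O(\alpha^2)$. By (1), the first term of (19) equals $c\alpha$ for some $c>0$.

Let $\hat\alpha$ be the posterior probability of $t$. By the law of large numbers for the log-likelihood ratio, $\hat\alpha\to0$ in $\mathbb P_t$-probability. So
$$\mathbb E\varphi(\bar x)\le C\,\mathbb E\hat\alpha^2=C\alpha\,\mathbb E_t\hat\alpha=o(\alpha).$$
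Thus $\Gamma_k\ge c\alpha/2$. This is at least $\Delta_k(-\epsilon/2)$ if $t$ is close to $t_\nu$ and $\eta$ is small.

**Case $\nu>1/2$, $t_\nu=0$.** Let $\theta$ be uniform on $\{\pm a\}$. Then $A=1$, $\mu_k=0$ and $\bar\theta=a\tanh(\omega_ak\bar T)$, where $\bar T$ is the mean of $D$. We always have $|\bar\theta|\le a$, and $|\bar\theta|\le a^2$ when $|k\bar T|\le1$. Hence
$$\Gamma_k\ge c\,\mathbb P_a(|k\bar T|\le1)\ge c'\,s^k/\sqrt k.\tag{21}$$
Here $s^k=e^{-k\kappa(\nu)}$.

**Conclusion.** In all four cases, $\Gamma_k\ge\Delta_k(-\epsilon/2)$ for large $k$, and $\mu_k^2=o(\Gamma_k)$. Apply Lemma B.1 with $\gamma$ small and $k=\max(m,C)$. ∎

### B.3 Proofs of Theorem 3.4 and Proposition 2.1

*Proof of Theorem 3.4.* The bound (21) holds for every $a\in(0,1)$. For that prior $b=a$, so $\Pi$ is supported on $\mathcal M_a$. This gives the lower bound.

For the upper bound, replace $\ell(t)$ by the smaller function $a(|t|-a)/s^2$. It vanishes at $\pm a$ and sums to zero over any crowd in $\mathcal M_a$. Such a crowd also has $\sum_i\theta_i^2\ge n\nu$. So Lemma A.3 and the inequality for $w^\circ$ remain valid. On $[0,1]$, the function $\psi$ becomes $\log(1-ax)+ax$, which is negative for $t\ne a$. The proof of (9) therefore applies with $t_\nu$ replaced by $0$, and $\mathrm{KL}(0\|a)=\log(1/s)$. ∎

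*Proof of Proposition 2.1.* For $\theta_i\equiv a$ the oracle is majority voting. The probability that it loses by one or two votes is at least $cr_n$, by Stirling's formula. Conversely, (14) with a point mass shows that the oracle's error at any $\theta\in\mathcal P_\nu$ is at most $2R_{n,n}(\nu)$. This is at most $Cr_n$ by Theorem 3.1. ∎

## C Proof of Theorem 4.1

The function $J$ is even and convex, with $J(0)=0$. Its derivative is bounded and Lipschitz, and equals $\operatorname{artanh}$ near $a$. Here $X=T$. Put $k=m-1$ and $W=X-\mathbb EX$. Fix $j$ and define
$$\bar T_i=\frac1k\sum_{l\ne j}T_{il},\qquad w(t)=\frac m2\Big[J\Big(\frac{kt+1}m\Big)-J\Big(\frac{kt-1}m\Big)\Big],\qquad S=\sum_iT_{ij}w(\bar T_i).$$
Note that $w=J'+O(1/m)$ uniformly. For constants $K,K'$ chosen below, let
$$\mathcal A_j=\Big\{\|W\|\le K\sqrt n,\quad \sum_iT_{il}\ge\frac{an}2\ \text{ for all }l\ne j,\quad -K'\le S\le-2\Big\}.$$

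**On $\mathcal A_j$, exactly item $j$ is mislabeled.** Write $t_i(z)=m^{-1}\sum_lX_{il}z_l$, and let $\bar z$ be the mean of $z$. For every $z\in[-1,1]^m$,
$$\sum_i|t_i(z)-a\bar z|=\|Wz\|_1/m\le Kn/\sqrt m.$$
Since $m\le n$, it follows that $F(z)=nm\big(J(a\bar z)+O(m^{-1/2})\big)$ uniformly. Convexity gives $J(a\bar z)\le|\bar z|J(a)$. Comparing with the all-ones vector shows that, after a global change of sign, the maximizer $\hat z$ has mean $1-O(m^{-1/2})$.

The maximizer is interior, because $\mathrm{Ent}'=-\operatorname{artanh}$. For $l\ne j$, stationarity gives
$$\operatorname{artanh}\hat z_l=\sum_iX_{il}J'(t_i(\hat z))\ge\omega_aan/2-Cn/\sqrt m\ge cn.$$

Let $z^{[t]}$ have $t$ in position $j$ and $1$ elsewhere. The coordinates $\hat z_l$, $l\ne j$, are exponentially close to $1$, so $F(\hat z)\le F(z^{[\hat z_j]})+1$. Also $F(z^{[1]})-F(z^{[-1]})=2S$. Convexity of $J$ now gives
$$0\le F(\hat z)-F(z^{[-1]})\le1+(1+\hat z_j)S+\log2.$$
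As $S\le-2$, this forces $\hat z_j<0$.

The events $\mathcal A_j$ are therefore disjoint, and the loss is $1/m$ on each. They have equal probabilities, so the risk is at least $\mathbb P(\mathcal A_j)$.

**The probability of $\mathcal A_j$.** The convex function
$$\Psi(\tau)=\mathbb Ee^{-\tau T_{1j}w(\bar T_1)}=s\,\mathbb E\cosh\big(\tau w(\bar T_1)-\omega_a\big)$$
converges to $s\cosh((\tau-1)\omega_a)$ as $m\to\infty$. Its minimizer $\tau_m$ thus tends to $1$. By $\cosh v\ge1+v^2/2$ and the delta method,
$$\Psi(\tau_m)\ge s\Big(1+\frac{\tau_m^2}2\operatorname{Var}w(\bar T_1)\Big)=s\Big(1+\frac{1+o(1)}{2s^2m}\Big).$$

Let $dQ=\Psi(\tau_m)^{-n}e^{-\tau_mS}d\mathbb P$. Under $Q$ the rows are i.i.d. We check the three conditions of $\mathcal A_j$ under this law.

- The summands of $S$ are centered and bounded, with variance tending to $\omega_a^2$. The Berry–Esseen theorem gives $Q(-K'\le S\le-2)\ge2/\sqrt n$ for a large constant $K'$.
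- Since $dQ/d\mathbb P\le e^{Cn}$, Lemma A.1 gives $Q(\|W\|>K\sqrt n)\le e^{-n}$ for a large constant $K$.
- The density of $(T_{1l})_{l\ne j}$ under $Q$, relative to $\mathbb P$, is proportional to $\cosh(\tau_mw(\bar T_1)-\omega_a)$. It tends to $1$ in $L^1$, so $\mathbb E_QT_{1l}\to a$. By Hoeffding's inequality, the condition on the column sums fails with $Q$-probability at most $ne^{-cn}$.

Hence $Q(\mathcal A_j)\ge1/\sqrt n$, and
$$\mathbb P(\mathcal A_j)\ge\frac{e^{-2K'}\Psi(\tau_m)^n}{\sqrt n}\ge c\,r_n\exp\Big(\frac{(1-\epsilon)n}{2(1-\nu)m}\Big).\qquad∎$$

## References

[1] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 1960.

[2] D. Berend and A. Kontorovich. Consistency of weighted majority votes. *NIPS*, 2014. arXiv:1312.0451.

[3] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. *NIPS*, 2017. arXiv:1606.00226.

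[4] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[5] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 1994.

[6] C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. *ICML*, 2016. arXiv:1605.07696.

[7] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research*, 2017.

[8] C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[10] D. R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

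[11] Z. Lyu and Y. Gu. Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167, 2025.

[12] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 2022. arXiv:1812.08078.

[13] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 1961.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 2016.
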